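# A Necessary and Sufficient Condition on the Vector Transport for Superlinear Convergence of Proximal Quasi-Newton Methods over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods on a manifold compare successive gradients by means of a vector transport. In a composite problem the gradient of the smooth term need not vanish at the solution, so the transport changes the secant vector at leading order. We determine which transports permit superlinear convergence. A proximal BFGS method converges q-superlinearly at every solution satisfying a second-order condition if and only if the transport agrees to first order with the inverse adjoint of the differentiated retraction. Neither bounded Hessian approximations nor the Dennis–Moré condition is assumed. If the two maps do not agree, there is a problem on which every bounded symmetric secant method with unit steps converges at best linearly. We also find the sharp order of the convergence factor of BFGS in terms of the disagreement. On the Stiefel manifold, the condition holds for the polar retraction with transport by projection. It fails for the QR and Cayley retractions with their usual transports, and for transport by orthonormal parallelization with any retraction.

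## 1 Introduction

Sparse principal component analysis, compressed modes and related models seek a matrix with orthonormal columns that minimizes a smooth loss plus a convex penalty. With $\mathcal M:=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^TX=I_r\}$, they take the form
$$\min_{X\in\mathcal M}F(X):=f(X)+h(X).\tag{1.1}$$

Proximal-type methods for (1.1) solve a model problem on a tangent space. Chen et al. [6] and Huang and Wei [10] develop proximal gradient methods of this kind. Wang and Yang [18] add a quasi-Newton metric and prove a linear rate. Si et al. [16] and Chen and Huang [5] obtain superlinear rates from second derivatives of $f$.

The work closest to ours is the ARPN method of Wang and Yang [19]. Given a retraction $\mathbf R$ and $g_k:=\operatorname{grad}f(X_k)$, it minimizes
$$\varphi_k(V):=\langle g_k,V\rangle+\tfrac12\langle\mathbb H_kV,V\rangle+h(\mathbf R_{X_k}(V)),\qquad V\in\mathrm T_{X_k}\mathcal M.\tag{1.2}$$
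Their superlinear result for quasi-Newton operators assumes boundedness and the Dennis–Moré condition, as does the Euclidean result in [12]. For a step $X_{k+1}=\mathbf R_{X_k}(\eta_k)$, the secant vector introduced in [19] is
$$Y_k:=g_{k+1}-\mathcal T_{\eta_k}g_k,\tag{1.3}$$
where $\mathcal T$ is an arbitrary vector transport. We ask: *for which pairs $(\mathbf R,\mathcal T)$ do (1.2) and (1.3) give superlinear convergence?*

Smooth problems leave much freedom in this choice. Ring and Wirth [15] take differences of gradients of the pullback $f\circ\mathbf R_{X_k}$. Huang, Gallivan and Absil [9] use isometric transports with a locking condition, which is removed in [8]. Transport by parallelization is especially cheap [7], and Tian et al. [17] avoid transports by working in a chart. Two smooth transports give vectors (1.3) that differ by $O(\|g_k\|\|\eta_k\|)$, which is $o(\|\eta_k\|)$ when $g_k\to0$. In (1.1), however, $g_k$ generally has a nonzero limit.

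We show that the deciding condition is
$$\mathrm D\mathbf R_X(\eta)^*\,\mathcal T_\eta=I+O(\|\eta\|^2).\tag{1.4}$$
We call such a pair *dual*, by analogy with dual connections [3]. Our results are the following.

- For a dual pair, a full-memory proximal BFGS method converges locally q-superlinearly from any positive definite initial operator (Theorem 3.1).
- For any other pair, there is a quadratic $f$ and a polyhedral $h$ for which this method has runs with an exactly linear rate. On the same problem, no bounded symmetric secant method with unit steps is superlinear (Theorem 4.2).
- If the violation of (1.4) has small relative size $\chi$, the r-linear factor of BFGS is at most $7\chi$. This order is sharp.

To our knowledge, no necessary condition on the transport was known for (1.1), and the Dennis–Moré condition had not been verified for any update used with (1.2). Our proofs use the potential function of Byrd and Nocedal [4], averaged over the iterations in the spirit of [11], and active-set arguments as in [5, 13]. For a verification of the Dennis–Moré condition in a Euclidean composite method, see [14].

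Section 2 introduces the operator that measures the failure of (1.4). Section 3 presents the algorithm and its convergence rates, and Section 4 proves the lower bounds. Section 5 examines the standard retractions and transports, and Section 6 concludes.

## 2 Notations and Preliminaries

We use the Frobenius inner product and write $P_X$ for the orthogonal projection onto $\mathrm T_X\mathcal M$. Put $u^\flat:=\langle u,\cdot\rangle$ and $\|u\|_M^2:=\langle u,Mu\rangle$. The differential $\mathrm D\mathbf R_X(\eta)$ is regarded as a map from $\mathrm T_X\mathcal M$ to $\mathbb R^{n\times r}$.

Fix $X^*\in\mathcal M$ and write $\mathbb T:=\mathrm T_{X^*}\mathcal M$, $P:=P_{X^*}$ and $g^*:=\operatorname{grad}f(X^*)$. The point $X^*$ is *stationary* if $0\in g^*+P\partial h(X^*)$. The following assumption is in force throughout.

**Assumption 2.1.**

(A.1) $f$ is three times continuously differentiable.

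(A.2) $h$ is convex and Lipschitz continuous with constant $L_h>0$.

(A.3) $\mathbf R$ is a smooth retraction. The linear maps $\mathcal T_\eta:\mathrm T_X\mathcal M\to\mathrm T_{\mathbf R_X(\eta)}\mathcal M$ satisfy $\mathcal T_0=I$ and are smooth in $(X,\eta)$ near $(X^*,0)$.

We use the standard chain rule $\partial(h\circ\mathbf R_X)(V)=\mathrm D\mathbf R_X(V)^*\partial h(\mathbf R_X(V))$. By compactness there is $M_2>0$ such that, for every $X$, the map $\mathrm D\mathbf R_X$ is $2M_2$-Lipschitz on the unit ball. Following [19], we work with the threshold
$$\rho:=3L_hM_2.$$

**Definition 2.1.** For $g\in\mathrm T_X\mathcal M$, the *defect* of $(\mathbf R,\mathcal T)$ is the linear operator on $\mathrm T_X\mathcal M$ given by
$$\mathcal K_{X,g}\,\eta:=\frac{d}{dt}\Big|_{t=0}\mathrm D\mathbf R_X(t\eta)^*\,\mathcal T_{t\eta}\,g.$$
The pair is *dual at $X$* if $\mathcal K_{X,g}=0$ for all $g$, which is equivalent to (1.4).

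The defect is linear in $g$ and need not be self-adjoint. We put
$$K:=\mathcal K_{X^*,g^*},\qquad H:=\nabla^2(f\circ\mathbf R_{X^*})(0).$$
For $X$ near $X^*$, choose linear isometries $E_X:\mathbb T\to\mathrm T_X\mathcal M$, smooth in $X$, with $E_{X^*}=I$. Let $\hat f_X(v):=f(\mathbf R_X(E_Xv))$.

The next lemma shows that (1.3) samples $H-K$, whereas the model (1.2) needs $H$.

**Lemma 2.1.** *Let $\eta=E_Xs$ and $X_+=\mathbf R_X(\eta)$, with $\epsilon:=\|X-X^*\|+\|s\|$ small. Then*
$$Y:=\operatorname{grad}f(X_+)-\mathcal T_\eta\operatorname{grad}f(X)=(H-K)s+O(\epsilon\|s\|).$$

*Proof.* We have
$$E_X^*\mathrm D\mathbf R_X(\eta)^*Y=\big[\nabla\hat f_X(s)-\nabla\hat f_X(0)\big]-E_X^*\big(\mathrm D\mathbf R_X(\eta)^*\mathcal T_\eta-I\big)\operatorname{grad}f(X).$$
By Taylor's theorem the right side is $Hs-Ks+O(\epsilon\|s\|)$. On $\mathrm T_{X_+}\mathcal M$, the map $E_X^*\mathrm D\mathbf R_X(\eta)^*$ differs by $O(\epsilon)$ from the inclusion into $\mathbb R^{n\times r}$. The claim follows. ∎

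For $B\succ0$ and $\langle s,z\rangle>0$, the BFGS update is
$$\Phi(B,s,z):=B-\frac{Bs(Bs)^\flat}{\langle s,Bs\rangle}+\frac{zz^\flat}{\langle s,z\rangle}\succ0.$$
For a weight $M\succ0$, define
$$\psi_M(B):=\operatorname{tr}(M^{-1}B)-\log\det(M^{-1}B)\ \ge\ \tfrac12\operatorname{tr}(M^{-1}B),$$
$$d_M(s,z):=\frac{\|z\|^2_{M^{-1}}}{\langle s,z\rangle}-1-\log\frac{\langle s,z\rangle}{\|s\|_M^2},\qquad\omega_M(s,z):=\frac{\|z-Ms\|_{M^{-1}}}{\|s\|_M}.$$

**Lemma 2.2** (cf. [4]). *With $\omega=\omega_M(s,z)$,*
$$\psi_M(\Phi(B,s,z))=\psi_M(B)+d_M(s,z)-d_M(s,Bs),\tag{2.1}$$
$$d_M(s,z)\ge\frac{\omega^2}{2(1+\omega)},\qquad d_M(s,z)\le\frac{\omega^2}{1-\omega}\ \text{ if }\omega<1.\tag{2.2}$$

*Proof.* By a change of variables, assume $M=I$ and $\|s\|=1$. Identity (2.1) follows from the trace of $\Phi$ and from $\det\Phi=\det B\cdot\langle s,z\rangle/\langle s,Bs\rangle$.

Write $z=qs+w$ with $w\perp s$. Then $\omega^2=(q-1)^2+\|w\|^2$ and $d_I(s,z)=q-1-\log q+\|w\|^2/q$. Now (2.2) follows from $|q-1|\le\omega$ and
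$$\frac{(q-1)^2}{2\max\{1,q\}}\le q-1-\log q\le\frac{(q-1)^2}{q}.\qquad∎$$

## 3 A Proximal BFGS Method

### 3.1 The Algorithmic Framework

Let $\mathcal Q_\eta$ be the isometric factor in a polar decomposition of $\mathcal T_\eta$. It is smooth near $(X^*,0)$, and it equals $\mathcal T_\eta$ when the transport is isometric. We carry operators by $\mathcal Q_\eta$ so that they remain self-adjoint.

**Algorithm 1** (proximal BFGS). Choose $X_0\in\mathcal M$, $\mathcal B_0\succ0$, $\sigma\in(0,1/4)$ and $\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Set $\mathbb H_k=\mathcal B_k+\rho I$, and let $V_k$ minimize (1.2) over $\|V\|\le1$. Stop if $V_k=0$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with $F(\mathbf R_{X_k}(\alpha V_k))\le F(X_k)-\frac\sigma2\alpha\|V_k\|^2_{\mathbb H_k}$.
3. Set $\eta_k=\alpha_kV_k$ and $X_{k+1}=\mathbf R_{X_k}(\eta_k)$.
4. Set $S_k=\mathcal Q_{\eta_k}\eta_k$, $Z_k=Y_k-\rho S_k$ and $\widetilde{\mathcal B}_k=\mathcal Q_{\eta_k}\mathcal B_k\mathcal Q_{\eta_k}^*$, with $Y_k$ from (1.3).
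5. Set $\mathcal B_{k+1}=\Phi(\widetilde{\mathcal B}_k,S_k,Z_k)$ if $\langle S_k,Z_k\rangle>0$, and $\mathcal B_{k+1}=\widetilde{\mathcal B}_k$ otherwise.

The model and the line search are those of ARPN. In place of its adaptive regularization we keep a fixed shift inside the update. This makes every subproblem strongly convex and still gives $\mathbb H_{k+1}S_k=Y_k$ after each update. The constraint $\|V\|\le1$ lets us treat every smooth retraction, and it is inactive near a solution.

### 3.2 Convergence Rate Analysis

**Assumption 3.1.** $X^*$ is stationary and $A:=H-\rho I\succ0$.

This asks for $\lambda_{\min}(H)>3L_hM_2$, where [19] asks for $\lambda_{\min}(H)>5L_hM_2$. We measure the defect by
$$\chi:=\|A^{-1/2}KA^{-1/2}\|.$$
Write
$$\Delta_k:=F(X_k)-F(X^*),\qquad\epsilon_k:=\|X_k-X^*\|+\|V_k\|,\qquad\tau_k:=\frac{\|X_{k+1}-X^*\|}{\|X_k-X^*\|}.$$
Near $X^*$, put $E_k:=E_{X_k}$, $v_k:=E_k^*V_k$, $B_k:=E_k^*\mathcal B_kE_k$ and $\zeta_k:=E_k^*\mathbf R_{X_k}^{-1}(X^*)$. The letter $C$ denotes a constant that may change from line to line.

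**Lemma 3.1.** *Suppose Assumption 3.1 holds. There are positive constants $\underline\alpha,c_1,c_2,C$ and a neighbourhood of $X^*$, all independent of $\mathcal B_k$, with the following properties. If $X_k$ lies in this neighbourhood, then*
$$\Delta_k\ge c_2\|X_k-X^*\|^2,\qquad\|V_k\|^2\le C\|X_k-X^*\|,\tag{3.1}$$
*and $V_k=0$ only if $X_k=X^*$. If also $V_k\ne0$, then with $\tilde\omega_k:=\omega_A(v_k,B_kv_k)+C\epsilon_k$,*
$$\alpha_k\ge\underline\alpha,\qquad\Delta_k-\Delta_{k+1}\ge c_1\|V_k\|^2,\tag{3.2}$$
$$\|v_k-\zeta_k\|_A\le\tilde\omega_k\|v_k\|_A,\qquad\Delta_{k+1}\le(1-\alpha_k)\Delta_k+\tfrac12\tilde\omega_k^2\|v_k\|_A^2,\tag{3.3}$$
$$\|v_k\|_{B_k}^2\ge\tfrac47\|v_k\|_A^2\ \Longrightarrow\ \alpha_k=1\ \text{ and }\ \Delta_k-\Delta_{k+1}\ge\|v_k\|^2_{B_k}-\tfrac12\|v_k\|_A^2.\tag{3.4}$$

*Proof.* Put $f_X(v):=\hat f_X(v)-\frac\rho2\|v\|^2$ and $h_X(v):=h(\mathbf R_X(E_Xv))+\frac\rho2\|v\|^2$. The function $h$ is a supremum of affine functions whose slopes $\xi$ have norm at most $L_h$. Each $\langle\xi,\mathbf R_X(\cdot)\rangle$ has a $\frac{2\rho}3$-Lipschitz gradient on the unit ball. Hence $h_X$ is $\frac\rho3$-strongly convex there.

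Let $\pi_X(v):=\langle\nabla f_X(0),v\rangle+h_X(v)-h_X(0)$. Since $v_k$ minimizes $\pi_{X_k}+\frac12\|\cdot\|_{B_k}^2$, comparison with $v=0$ gives
$$\pi_{X_k}(v_k)\le-\|v_k\|^2_{B_k}-\tfrac\rho6\|v_k\|^2.\tag{3.5}$$
Stationarity gives $\pi_{X^*}(v)\ge\frac\rho6\|v\|^2$, and $|\pi_X-\pi_{X^*}|=O(\|X-X^*\|)$ on the unit ball. This proves the second inequality in (3.1). In particular, $\epsilon_k$ is small when $X_k$ is close to $X^*$.

For $\alpha\in(0,1]$, convexity of $h_X$ gives
$$F(\mathbf R_{X_k}(\alpha V_k))-F(X_k)\le\alpha\pi_{X_k}(v_k)+e_k(\alpha),$$
where $e_k(\alpha):=f_{X_k}(\alpha v_k)-f_{X_k}(0)-\alpha\langle\nabla f_{X_k}(0),v_k\rangle$. By (3.5) and $\sigma<1/4$, the line search accepts $\alpha$ whenever
$$e_k(\alpha)\le\alpha\big(\tfrac78\|v_k\|_{B_k}^2+\tfrac\rho{24}\|v_k\|^2\big).$$
Since $e_k(\alpha)\le C\alpha^2\|v_k\|^2$, we obtain (3.2).

For $X$ near $X^*$ and $v$ in a fixed small ball, $\|\nabla^2f_X(v)-A\|\le\rho/12$. Thus $e_k(1)\le\frac12\|v_k\|_A^2+\frac\rho{24}\|v_k\|^2$, which gives (3.4).

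On the same ball, $F_X:=f_X+h_X$ is $1$-strongly convex in the norm $\|\cdot\|_A$. Taking $X=X^*$ proves the first inequality in (3.1). Therefore $\zeta_k$ is a local minimizer of $F_{X_k}$, and so it minimizes $F_{X_k}$ on the ball. The optimality condition of the subproblem gives
$$w_k:=\nabla f_{X_k}(v_k)-\nabla f_{X_k}(0)-B_kv_k\in\partial F_{X_k}(v_k).$$
Strong convexity yields
$$\|v_k-\zeta_k\|_A\le\|w_k\|_{A^{-1}},\qquad F_{X_k}(v_k)-F(X^*)\le\tfrac12\|w_k\|_{A^{-1}}^2.$$
If $v_k=0$, then $w_k=0$ and $X_k=X^*$. Otherwise $\|w_k\|_{A^{-1}}\le\tilde\omega_k\|v_k\|_A$, and (3.3) follows by convexity of $F_{X_k}$ along $[0,v_k]$. ∎

**Lemma 3.2.** *Suppose Assumption 3.1 holds and $\chi<1$. There is a neighbourhood $\mathcal W$ of $X^*$ such that a run with $X_0\in\mathcal W$ skips no update and can stop only at $X^*$. For every $\bar\psi$ there are $C$ and $\theta\in(0,1)$ such that all these runs with $\psi_I(B_0)\le\bar\psi$ satisfy*
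$$\epsilon_k\le C\theta^k\sqrt{\Delta_0},\qquad\|B_k\|\le C(k+1).\tag{3.6}$$

*Proof.* Take $\mathcal W$ small. If $\|X_k-X^*\|^2\le\Delta_0/c_2$, then (3.1) shows that $X_{k+1}$ lies in the neighbourhood of Lemma 3.1. Since $\Delta_{k+1}\le\Delta_0$, it satisfies the same bound. Thus Lemma 3.1 applies at every iteration, and $\epsilon_k\le C\sqrt{\Delta_k}$ by (3.1) and (3.2).

Put $s_k:=\alpha_kv_k$, $z_k:=E_k^*\mathcal Q_{\eta_k}^*Z_k$ and $O_k:=E_{k+1}^*\mathcal Q_{\eta_k}E_k$. The operator $O_k$ is orthogonal. By smoothness and Lemma 2.1,
$$O_k=I+O(\epsilon_k),\qquad z_k=(A-K)s_k+O(\epsilon_k\|s_k\|).\tag{3.7}$$
For small $\mathcal W$ we get $\omega_A(s_k,z_k)\le(1+\chi)/2<1$. Hence $\langle s_k,z_k\rangle\ge\frac{1-\chi}2\|s_k\|_A^2$, $d_I(s_k,z_k)\le C$, and
$$B_{k+1}=O_k\Phi(B_k,s_k,z_k)O_k^*.\tag{3.8}$$
Orthogonal conjugation preserves $\psi_I$, so (2.1) gives
$$\psi_I(B_k)+\sum_{j<k}d_I(v_j,B_jv_j)\le\bar\psi+Ck.$$
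This bounds $\|B_k\|$ as claimed.

It also shows that at least half of the indices $j<k$ satisfy $d_I(v_j,B_jv_j)\le2(\bar\psi+C)$. For these indices $\tilde\omega_j$ is bounded, by (2.2). Then (3.2) and (3.3) give
$$\Delta_{j+1}\le(1-\underline\alpha)\Delta_j+c_3(\Delta_j-\Delta_{j+1})$$
for some $c_3>0$, that is, $\Delta_{j+1}\le(1-\underline\alpha/(1+c_3))\Delta_j$. At the other indices $\Delta_j$ does not increase. This proves (3.6). ∎

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $\chi<1$. Every infinite run of Algorithm 1 that enters $\mathcal W$ converges r-linearly to $X^*$. Moreover:*

*(i) If $\chi\le1/7$, then $\limsup_k\|X_k-X^*\|^{1/k}\le7\chi$.*

*(ii) If $K$ is self-adjoint and $\chi<3/7$, then $B_k$ and $B_k^{-1}$ are bounded, $\alpha_k=1$ for large $k$, and*
$$\sum_k\frac{\|(B_k-A+K)v_k\|^2}{\|v_k\|^2}<\infty.$$

*(iii) If $K=0$, then $\sum_k\tau_k^2<\infty$. In particular, the convergence is q-superlinear.*

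*Proof.* Shift the indices so that $X_0\in\mathcal W$. Linear convergence is (3.6). Fix $M\succ0$. The conjugation in (3.8) changes $\psi_M$ by $O(\epsilon_k\|B_{k+1}\|)$, which is summable by (3.6). Therefore
$$\psi_M(B_k)+\sum_{j<k}d_M(v_j,B_jv_j)\le C+\sum_{j<k}d_M(s_j,z_j).\tag{3.9}$$

(i) Take $M=A$, and write $d_j:=d_A(v_j,B_jv_j)$ and $\omega_j:=\omega_A(v_j,B_jv_j)$. By (2.2), (3.7) and (3.9),
$$\limsup_k\frac1k\sum_{j<k}d_j\le\frac{\chi^2}{1-\chi}.$$
We claim that $\Delta_{j+1}/\Delta_j\le40d_j+O(\epsilon_j)$. If $\omega_j\ge1/4$, then $d_j\ge1/40$ and the claim follows from monotonicity. Otherwise $\|v_j\|_{B_j}^2\ge\frac34\|v_j\|_A^2$, so (3.4) gives $\alpha_j=1$ and $\Delta_j\ge\frac14\|v_j\|_A^2$. Then (3.3) gives $\Delta_{j+1}/\Delta_j\le2\tilde\omega_j^2\le5d_j+O(\epsilon_j)$.

The arithmetic–geometric mean inequality now yields $\limsup_k\Delta_k^{1/k}\le40\chi^2/(1-\chi)\le49\chi^2$. Apply (3.1).

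(ii) Take $M=A-K\succeq(1-\chi)A$. By (3.7), $\omega_M(s_j,z_j)=O(\epsilon_j)$, so the right side of (3.9) is bounded. Hence $B_k$ and $B_k^{-1}$ are bounded, and $\sum_j\omega_M(v_j,B_jv_j)^2<\infty$ by (2.2). In particular, $\|v_k\|_{B_k}^2\ge(1-\chi-o(1))\|v_k\|_A^2$, so (3.4) applies for large $k$.

(iii) By (ii), $\sum_k\tilde\omega_k^2<\infty$ and the steps are eventually unit steps. For large $k$, (3.3) gives $\|v_k-\zeta_k\|\le C\tilde\omega_k\|\zeta_k\|$. Since $\|X_{k+1}-X^*\|=O(\|v_k-\zeta_k\|)$ and $\|\zeta_k\|=O(\|X_k-X^*\|)$, we get $\tau_k=O(\tilde\omega_k)$. ∎

For a dual pair with a second-order retraction, part (ii) proves the boundedness and the Dennis–Moré condition that are hypotheses in [19]. When $K\ne0$ is self-adjoint, it says that $\mathbb H_k$ learns the operator $H-K$ along the steps.

## 4 Necessity of the Duality Condition

### 4.1 Lower Bounds on the Active Manifold

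We now take $h$ to be polyhedral, that is, a maximum of finitely many affine functions. This includes $\mu\|X\|_1$. Let $\mathcal L$ be the orthogonal complement of the subspace parallel to $\partial h(X^*)$, and put
$$\mathcal U:=\mathcal L\cap\mathbb T,\qquad\mathcal N:=\mathcal M\cap(X^*+\mathcal L).$$
For the $\ell_1$ norm, $\mathcal L$ consists of the matrices that vanish wherever $X^*$ does. We impose the usual transversality and strict complementarity conditions.

**Assumption 4.1.** $h$ is polyhedral, $\mathcal U\ne\{0\}$, $\mathcal L+\mathbb T=\mathbb R^{n\times r}$, and $g^*+P\xi^*=0$ for some $\xi^*\in\operatorname{ri}\partial h(X^*)$.

For an operator $M$ on $\mathbb T$, write $M_{\mathcal U}:=P_{\mathcal U}M|_{\mathcal U}$. Let $G$ be the Riemannian Hessian of $\ell:=f+\langle\xi^*,\cdot\rangle$ at its critical point $X^*$. Define
$$x_k:=P_{\mathcal U}(X_k-X^*),\qquad p_k:=x_{k+1}-x_k,$$
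$$N_k:=(H-E_k^*\mathbb H_kE_k)_{\mathcal U},\qquad\beta_k:=(1+\|\mathbb H_k\|)\epsilon_k.$$

**Lemma 4.1.** *Suppose Assumption 4.1 holds. Let $\mathbb H_k$ be self-adjoint, let $V_k$ be a stationary point of (1.2), and let $X_{k+1}=\mathbf R_{X_k}(V_k)$. If $\beta_k$ is small enough, then $X_{k+1}\in\mathcal N$. If also $X_k\in\mathcal N$, then*
$$X_j-X^*=x_j+O(\|x_j\|^2)\quad(j=k,k+1),\qquad v_k=p_k+O(\epsilon_k\|p_k\|),\tag{4.1}$$
$$G_{\mathcal U}x_{k+1}=N_kp_k+O\big(\beta_k(\|x_k\|+\|x_{k+1}\|)\big).\tag{4.2}$$

*Proof.* Some $\xi\in\partial h(X_{k+1})$ satisfies
$$g_k+\mathbb H_kV_k+\mathrm D\mathbf R_{X_k}(V_k)^*\xi=0.\tag{4.3}$$
Since $h$ is polyhedral and $X_{k+1}$ is near $X^*$, the vector $\xi$ maximizes $\langle\cdot,X_{k+1}-X^*\rangle$ over $\partial h(X^*)$. In particular, $\xi-\xi^*\in\mathcal L^\perp$. By transversality $P$ is injective on $\mathcal L^\perp$, and (4.3) gives $P(\xi-\xi^*)=O(\beta_k)$. Hence $\xi-\xi^*=O(\beta_k)$, and $\xi\in\operatorname{ri}\partial h(X^*)$. A linear function that is maximal at a relative interior point is constant. So $X_{k+1}-X^*\in\mathcal L$.

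Near $X^*$, the set $\mathcal N-X^*$ is the graph over $\mathcal U$ of a smooth map with zero derivative at the origin. Together with $X_{k+1}-X_k=v_k+O(\epsilon_k\|v_k\|)$, this gives (4.1).

Finally, rewrite (4.3) as
$$\nabla\hat f_{X_k}(v_k)-\nabla\hat f_{X_k}(0)-E_k^*\mathbb H_kV_k=E_k^*\mathrm D\mathbf R_{X_k}(V_k)^*\big[\operatorname{grad}\ell(X_{k+1})+\xi-\xi^*\big].$$
The left side is $(H-E_k^*\mathbb H_kE_k)p_k+O(\beta_k\|p_k\|)$. Since $E_k^*\mathrm D\mathbf R_{X_k}(V_k)^*=P+O(\epsilon_k)$, the right side is $Gx_{k+1}+P(\xi-\xi^*)+O(\epsilon_k\beta_k)$. Projection onto $\mathcal U$ removes $P(\xi-\xi^*)$. As $\epsilon_k=O(\|x_k\|+\|x_{k+1}\|)$, we obtain (4.2). ∎

For Algorithm 1 we have $N_k=(A-B_k)_{\mathcal U}$, and the update also reduces to $\mathcal U$. Consider a unit step to which Lemmas 3.2 and 4.1 apply, with $X_k\in\mathcal N$. By (4.1),
$$P_{\mathcal U}B_kv_k=(B_k)_{\mathcal U}p_k+O(\beta_k\|p_k\|),\qquad\|v_k\|_{B_k}^2=\|p_k\|_{B_k}^2+O(\beta_k\|p_k\|^2).$$
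If $(B_k)_{\mathcal U}$ and its inverse obey a fixed bound and $\beta_k$ is small, then (3.7) and (3.8) give
$$(B_{k+1})_{\mathcal U}=\Phi\big((B_k)_{\mathcal U},\,p_k,\,(A-K)_{\mathcal U}p_k\big)+O(\beta_k).\tag{4.4}$$

Our first lower bound does not depend on the update formula.

**Definition 4.1.** A *secant run* is an infinite sequence $X_k\to X^*$, $X_k\ne X^*$, with $X_{k+1}=\mathbf R_{X_k}(V_k)$. Here $V_k\to0$ are nonzero stationary points of (1.2), the $\mathbb H_k$ are self-adjoint and bounded, and
$$\mathbb H_{k+1}\mathcal T_{V_k}V_k=Y_k+o(\|V_k\|).$$

The definition allows indefinite operators, limited memory, and a regularization $\sigma_kI$ with $\sigma_k\to0$ as in ARPN.

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $K_{\mathcal U}$ is invertible.*

*(i) If $\dim\mathcal U=1$, or if $\dim\mathcal U=2$ and $K_{\mathcal U}$ is skew-adjoint, then every secant run satisfies $\liminf_k\tau_k>0$.*

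*For $\mathcal U$ of any dimension, suppose also that Assumption 3.1 holds, and consider an infinite run of Algorithm 1 converging to $X^*$.*

*(ii) If $K$ is self-adjoint and $\chi<3/7$, then $\liminf_k\tau_k>0$.*

*(iii) If $\chi<1$, $B_k$ and $B_k^{-1}$ are bounded, and $\alpha_k=1$ for large $k$, then $\limsup_k\tau_k>0$.*

*Proof.* In each case the steps are eventually unit steps and $\beta_k\to0$; for (ii) this follows from Theorem 3.1(ii). So (4.1) and (4.2) hold for large $k$. Suppose that
$$\|N_kp_k\|\ge c\|p_k\|\tag{4.5}$$
for some $c>0$ and all large $k$. Then (4.2) and $\|p_k\|\ge\|x_k\|-\|x_{k+1}\|$ give $\liminf_k\tau_k\ge c/(c+\|G_{\mathcal U}\|)$.

(i) Lemma 2.1 and the secant condition give $N_{k+1}p_k=K_{\mathcal U}p_k+o(\|p_k\|)$. In dimension one, $N_k\to K_{\mathcal U}\ne0$ and (4.5) holds.

In dimension two, $K_{\mathcal U}=\kappa J$ with $\kappa\ne0$, where $J$ is a rotation through a right angle. In the basis $(p_k,Jp_k)/\|p_k\|$, self-adjointness forces
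$$N_{k+1}=\begin{pmatrix}o(1)&\kappa+o(1)\\ \kappa+o(1)&O(1)\end{pmatrix}.$$
Thus $\det N_k\to-\kappa^2$. As $N_k$ is bounded, so is $N_k^{-1}$ for large $k$, and (4.5) holds.

(ii) Theorem 3.1(ii) and (4.1) give $N_kp_k=K_{\mathcal U}p_k+o(\|p_k\|)$, which implies (4.5).

(iii) Suppose $\tau_k\to0$, and put $M=A_{\mathcal U}$. By (4.2), $N_kp_k=o(\|p_k\|)$, so $d_M(p_k,(B_k)_{\mathcal U}p_k)\to0$. Since $K_{\mathcal U}$ is invertible, (2.2) bounds $d_M(p_k,(A-K)_{\mathcal U}p_k)$ away from zero. By (2.1) and (4.4), $\psi_M((B_k)_{\mathcal U})$ eventually increases by a fixed amount at every step. This contradicts the bounds on $B_k$ and $B_k^{-1}$. ∎

### 4.2 Every Non-Dual Pair Fails

We now construct a bad problem for an arbitrary non-dual pair. The main difficulty is a skew-adjoint defect, for which we have no uniform bound on the BFGS operators. In that case the normalized iteration is close to a planar map with a saddle point. A shooting argument then finds runs that stay near the saddle.

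**Theorem 4.2.** *Suppose $(\mathbf R,\mathcal T)$ is not dual at $X^*$. There are $g\in\mathbb T$, a polyhedral $h$ and $\lambda_0>2$ with the following property. For every $\lambda\ge\lambda_0$ and*
$$f(X)=\langle g,X-X^*\rangle+\tfrac\lambda2\|X-X^*\|^2,$$
*the point $X^*$ is the unique global minimizer of (1.1), Assumptions 3.1 and 4.1 hold, and $\chi=O(1/\lambda)$. Moreover:*

*(i) Every secant run satisfies $\liminf_k\tau_k>0$.*

*(ii) For every $X_0\in\mathcal N\setminus\{X^*\}$ close enough to $X^*$, there is an initial operator with $\|B_0-A\|\le2$ for which Algorithm 1 never stops, takes only unit steps, and satisfies*
$$\frac1{2\lambda}\le\tau_k\le\frac2\lambda\qquad\text{for all }k.$$

*Proof.* **Step 1: the problem.** Choose $g$ with $K=\mathcal K_{X^*,g}\ne0$. There are two cases.

- If $K$ is not skew-adjoint, choose a line $\mathcal U\subset\mathbb T$ with $K_{\mathcal U}\ne0$, and rescale $g$ so that $K_{\mathcal U}=1$.
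- If $K$ is skew-adjoint, choose a plane $\mathcal U\subset\mathbb T$ with $K_{\mathcal U}\ne0$, and rescale $g$ so that $K_{\mathcal U}=J$, a rotation through a right angle.

Let $\{\nu_i\}$ be an orthonormal basis of $\mathbb T\cap\mathcal U^\perp$, and set
$$h(X):=-\langle g,X-X^*\rangle+\sum_i|\langle\nu_i,X-X^*\rangle|.$$
Then $X^*$ is the unique minimizer of $F$, and $g^*=g$. Assumption 4.1 holds with $\xi^*=-g$ and with the chosen $\mathcal U$. Neither $K$ nor $\rho$ depends on $\lambda$, and
$$G=\lambda I,\qquad A=\lambda I+O(1).\tag{4.6}$$
So Assumption 3.1 holds for large $\lambda$, and $\chi=O(1/\lambda)$. Part (i) follows from Theorem 4.1(i).

**Step 2: one iteration.** For fixed $\lambda$, (3.6) shows that $\sup_k\beta_k\to0$ as $X_0\to X^*$, uniformly over $\|B_0-A\|\le2$. Take $X_0$ so close to $X^*$ that the relative errors in (4.1) and (4.2), and the error in (4.4), are at most $1/\lambda$ whenever $\|N_k\|\le2$. The constants in $O(1/\lambda)$ below do not depend on $\lambda$, on $k$, or on the run.

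Suppose that $X_k\in\mathcal N\setminus\{X^*\}$ and $\|N_k\|\le2$. Put $u_k:=x_k/\|x_k\|$, and for a unit vector $u$ define
$$\Lambda_u(w):=wu^\flat+uw^\flat-\langle u,w\rangle uu^\flat.$$
We claim that $\alpha_k=1$, that $X_{k+1}\in\mathcal N$, and that
$$\frac{\lambda x_{k+1}}{\|x_k\|}=-N_ku_k+O(1/\lambda),\qquad N_{k+1}=N_k+\Lambda_{u_k}\big((K_{\mathcal U}-N_k)u_k\big)+O(1/\lambda).\tag{4.7}$$

Indeed, $V_k\ne0$ by Lemma 3.1. Applying (4.1) to the trial point $\mathbf R_{X_k}(V_k)$ gives $\langle v_k,(A-B_k)v_k\rangle\le3\|v_k\|^2$ when $\sup_k\beta_k$ is small. For large $\lambda$, (3.4) then gives $\alpha_k=1$, and Lemma 4.1 gives $X_{k+1}\in\mathcal N$.

By (4.2) and (4.6), $\|x_{k+1}\|=O(\|x_k\|/\lambda)$. The first formula in (4.7) follows, and so does $u:=-p_k/\|p_k\|=u_k+O(1/\lambda)$. For bounded $w$ we have
$$\frac{(\lambda u+w)(\lambda u+w)^\flat}{\langle u,\lambda u+w\rangle}=\lambda uu^\flat+\Lambda_u(w)+O(1/\lambda).$$
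Apply this to the two rank-one terms in (4.4), with $w=(A_{\mathcal U}-\lambda I-N_k)u$ and $w=(A_{\mathcal U}-\lambda I-K_{\mathcal U})u$. Subtraction gives the second formula in (4.7).

We will prescribe $N_0$ by taking $B_0=A-N_0P_{\mathcal U}$. If $\mathcal U$ is a line, take $N_0=1$. By induction, (4.7) gives $N_k=1+O(1/\lambda)$ and $x_k\ne0$ for all $k$, and (ii) follows.

**Step 3: the planar map.** Let $\mathcal U$ be a plane. In the basis $(u_k,Ju_k)$, write
$$N_k=\begin{pmatrix}m_ka_k&m_k\\ m_k&b_k\end{pmatrix}.$$
Suppose $m_k$ is near $-1$ and $a_k,b_k$ are small. By (4.7), in the same basis,
$$u_{k+1}=\frac1{\sqrt{1+a_k^2}}\binom{a_k}{1}+O(1/\lambda),\qquad N_{k+1}=\begin{pmatrix}0&1\\1&b_k\end{pmatrix}+O(1/\lambda).$$
Passing to the basis $(u_{k+1},Ju_{k+1})$ gives, up to errors $O(1/\lambda)$,
$$m_{k+1}=\frac{a_k^2+a_kb_k-1}{1+a_k^2},\qquad a_{k+1}=\frac{2a_k+b_k}{a_k^2+a_kb_k-1},\qquad b_{k+1}=\frac{a_k^2b_k-2a_k}{1+a_k^2}.\tag{4.8}$$
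The linear part at $a=b=0$ is $(a,b)\mapsto(-2a-b,-2a)$. Its eigenvalues are $\mu_\pm=-1\pm\sqrt3$, and it is diagonal in the coordinates $y^\pm:=\mu_\pm a-b$.

Call iteration $k$ *admissible* if $X_k\in\mathcal N\setminus\{X^*\}$ and $|m_k+1|,|y_k^+|,|y_k^-|\le\delta$. Fix $\delta$ small and then $\lambda_0$ large. By (4.1), (4.7) and (4.8), an admissible iteration satisfies $\|N_k\|\le2$, the bounds on $\tau_k$ in (ii), and
$$|m_{k+1}+1|\le\delta,\qquad|y_{k+1}^\pm-\mu_\pm y_k^\pm|\le\delta/4.$$
Since $0<\mu_+<3/4$, iteration $k+1$ is admissible as soon as $|y_{k+1}^-|\le\delta$. Since $\mu_-<-2$, the value $y_k^-=\delta$ leads to $y_{k+1}^-<-\delta$, and $y_k^-=-\delta$ leads to $y_{k+1}^->\delta$.

**Step 4: shooting.** Fix $X_0$, take $m_0=-1$ and $y_0^+=0$, and let $y_0^-$ range over $\Sigma_0:=[-\delta,\delta]$. Suppose $\Sigma_k\subset\Sigma_0$ is a compact interval on which iterations $0,\dots,k$ are admissible and $y_k^-$ takes both values $\pm\delta$.

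On $\Sigma_k$, these iterations all take unit steps and perform the update. The minimizer of each subproblem is unique, so it depends continuously on the data. Hence $y_{k+1}^-$ is continuous on $\Sigma_k$. By Step 3 it takes values above $\delta$ and below $-\delta$. It therefore maps some compact subinterval $\Sigma_{k+1}$ onto $[-\delta,\delta]$, which continues the induction. Any point of $\bigcap_kΣ_k$ gives a run whose iterations are all admissible. This proves (ii). ∎

The runs in (ii) have r-linear factor at least $1/(2\lambda)$, which is at least a fixed multiple of $\chi$. So the order in Theorem 3.1(i) cannot be improved for any non-dual pair. We can now state the main result.

**Theorem 4.3.** *For a pair $(\mathbf R,\mathcal T)$ satisfying (A.3), the following are equivalent.*

*(a) The pair is dual at $X^*$.*

*(b) For all $f$ and $h$ satisfying (A.1), (A.2) and Assumption 3.1, every infinite run of Algorithm 1 with accumulation point $X^*$ converges q-superlinearly to $X^*$.*

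*Proof.* Under (a) we have $K=0$, so Theorem 3.1(iii) gives (b). If (a) fails, Theorem 4.2(ii) contradicts (b). ∎

## 5 Retractions and Transports on the Stiefel Manifold

### 5.1 The Standard Choices

For $\eta,\zeta,g\in\mathrm T_X\mathcal M$, define
$$\Theta(\eta,\zeta):=P_X\mathrm D^2\mathbf R_X(0)[\eta,\zeta],\qquad\Gamma(\eta)g:=P_X\frac d{dt}\Big|_{t=0}\mathcal T_{t\eta}g.$$
Thus $\Theta=0$ means that $\mathbf R$ is second-order at $X$, and $\Gamma=0$ means that $\mathcal T$ agrees with parallel translation to first order. Differentiating $\langle\mathcal T_{t\eta}g,\mathrm D\mathbf R_X(t\eta)\zeta\rangle$ gives
$$\langle\mathcal K_{X,g}\eta,\zeta\rangle=\langle\Gamma(\eta)g,\zeta\rangle+\langle g,\Theta(\eta,\zeta)\rangle.\tag{5.1}$$
For an isometric transport each $\Gamma(\eta)$ is skew-adjoint. The skew part of the defect is then determined by $\Gamma(\zeta)\eta-\Gamma(\eta)\zeta$, the torsion of the connection that $\mathcal T$ induces (see [1, Section 8.1] for this connection).

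**Proposition 5.1.**

*(i) Every retraction is dual to the transport given for small $\eta$ by the inverse adjoint of $\mathrm D\mathbf R_X(\eta):\mathrm T_X\mathcal M\to\mathrm T_{\mathbf R_X(\eta)}\mathcal M$.*

*(ii) The projection $\mathcal T_\eta=P_{\mathbf R_X(\eta)}$ is dual at $X$ if and only if $\Theta=0$. The same holds for the differentiated retraction $\mathcal T_\eta=\mathrm D\mathbf R_X(\eta)$.*

*(iii) An isometric transport is dual at $X$ if and only if $\Theta=0$ and $\Gamma=0$.*

*(iv) Let $n\ge3$, and let $\{\mathbf e_i\}$ be a smooth orthonormal frame on an open set $\mathcal O\subset\mathcal M$. For every retraction, the transport by parallelization $\mathcal T_\eta\mathbf e_i(X)=\mathbf e_i(\mathbf R_X(\eta))$ is non-dual on an open dense subset of $\mathcal O$.*

*Proof.* Part (i) is immediate from (1.4). For the projection, differentiating $P_X^2=P_X$ gives $\Gamma=0$, and (5.1) applies.

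For the differentiated retraction, $\Gamma(\eta)g=\Theta(\eta,g)$. In this case and in the isometric case, duality and (5.1) make the form $(\eta,\zeta,g)\mapsto\langle\Theta(\eta,\zeta),g\rangle$ skew in its last two arguments. It is also symmetric in its first two, so it vanishes. Then $\Gamma=0$ by (5.1). The converses also follow from (5.1). This proves (ii) and (iii).

In (iv), $\Gamma(\eta)\mathbf e_i=\nabla_\eta\mathbf e_i$. By (iii), all dual points lie in the relatively closed set where every $\nabla\mathbf e_i$ vanishes. If this set had an interior point, the curvature would vanish there.

The second fundamental form of $\mathcal M$ is $-X\operatorname{sym}(\xi^T\eta)$. By the Gauss equation, the unnormalized sectional curvature is
$$\langle\xi^T\xi,\eta^T\eta\rangle-\|\operatorname{sym}(\xi^T\eta)\|^2.$$
Take $X=[e_1,\dots,e_r]$, $\xi=(e_2e_1^T-e_1e_2^T)X$ and $\eta=(e_3e_1^T-e_1e_3^T)X$. The first term is $1$ and the second is at most $1/2$. Since $\mathcal M$ is homogeneous, its curvature tensor vanishes nowhere. ∎

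The transport in (i) corresponds to the pullback secant vector of Ring and Wirth [15].

We apply the proposition to the three retractions compared in [19], for $2\le r<n$.

- The polar retraction is second-order [2].
- For the QR retraction, $\mathbf R_X(t\eta)=X+t\eta-t^2XU+O(t^3)$, where $U$ is upper triangular and $U+U^T=\eta^T\eta$. Hence $\Theta(\eta,\eta)=X(U^T-U)$, which is nonzero whenever $\eta^T\eta$ is not diagonal.
- For the Cayley retraction, write $\eta=X\Omega+\eta_\perp$ with $X^T\eta_\perp=0$. Then $\mathbf R_X(t\eta)=X+t\eta+\frac{t^2}2W\eta+O(t^3)$, where $W=X\Omega X^T+\eta_\perp X^T-X\eta_\perp^T$. Hence $\Theta(\eta,\eta)=\eta_\perp\Omega$, which does not vanish identically.

| Transport | Polar | QR or Cayley |
|---|---|---|
| Inverse adjoint of $\mathrm D\mathbf R$ | dual | dual |
| Projection | dual | nowhere dual |
| Differentiated retraction | dual | nowhere dual |
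| Any isometric transport | dual where $\Gamma=0$ | nowhere dual |
| Orthonormal parallelization | non-dual on an open dense set | nowhere dual |

The implementation in [19] uses the plain difference $g_{k+1}-g_k$. Its tangential part at $X_{k+1}$ is the vector (1.3) for the projection. By (5.1), the defect of the projection is always self-adjoint.

### 5.2 An Example with the $\ell_1$ Norm

The failure can occur even for a second-order retraction with an isometric transport that satisfies the locking condition of [9]. On $\mathrm{St}(3,3)$, write tangent vectors as $\eta=WX$ with $W$ skew-symmetric. Take the Cayley retraction and the transport of Zhu [20]:
$$\mathbf R_X(WX)=QX,\qquad\mathcal T_{WX}\zeta=Q\zeta,\qquad Q=(I-W/2)^{-1}(I+W/2).$$
Here $\Theta=0$. The identity $W^3=-\frac12\|W\|^2W$ gives $\mathcal T_\eta\eta=(1+\|\eta\|^2/8)\mathrm D\mathbf R_X(\eta)\eta$, which is the locking condition. For $g=W_gX$, formula (5.1) becomes
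$$\langle\mathcal K_{X,g}(WX),W'X\rangle=\tfrac12\langle W_g,[W',W]\rangle,$$
so the defect is skew-adjoint.

Let $h=\mu\|\cdot\|_1$, and let $X^*$ have exactly one zero entry, in position $(i,j)$. The Helmert matrix is an example. The matrix $\nu=P(e_ie_j^T)$ has $\nu_{ij}=1/2$. Thus transversality holds, and $\mathcal U$ is the plane in $\mathbb T$ orthogonal to $\nu$. In $\mathfrak{so}(3)$, the bracket of a basis of a plane is a nonzero normal to that plane. Hence $K_{\mathcal U}$ is invertible exactly when $g^*_{ij}\ne0$.

By Theorem 4.1(i), for *every* $f$ that satisfies strict complementarity at such a point and has $g^*_{ij}\ne0$, all secant runs converge at best linearly. For a concrete family, take
$$\xi^*=\mu\operatorname{sign}(X^*)+te_ie_j^T,\quad|t|<\mu,\qquad f(X)=\tfrac\lambda2\|X-X^*-\xi^*/\lambda\|^2.$$
Then $X^*$ is the global minimizer, and $g^*_{ij}\ne0$ for all but at most one value of $t$. For large $\lambda$, Assumption 3.1 holds. Replacing the transport by the projection then makes Algorithm 1 q-superlinear on the same problem, with the same retraction.

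## 6 Conclusion

For the model (1.2), condition (1.4) characterizes the pairs of retraction and transport that guarantee superlinear convergence of proximal BFGS. When it fails, the secant vectors carry a bias proportional to $\operatorname{grad}f(X^*)$, and on some problems no bounded symmetric secant update can compensate. The condition is met by the projection when the retraction is second-order, and by the inverse adjoint of $\mathrm D\mathbf R$ in general. Sections 2–4 use only that $\mathcal M$ is a compact embedded submanifold.

The upper bounds assume exact subproblem solutions and, as in [19], a curvature condition on $f$ alone. It would be useful to weaken this to a condition on $G_{\mathcal U}$. For skew-adjoint defects, we have shown that all secant runs, and some runs of Algorithm 1, are at best linear. Whether almost every run of Algorithm 1 fails to be superlinear in that case remains open.
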